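\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\alphab}{\bm{\alpha}}
\newcommand{\betab}{\bm{\beta}}
\newcommand{\gammab}{\bm{\gamma}}
\newcommand{\etab}{\bm{\eta}}
\newcommand{\rhob}{\bm{\rho}}
\newcommand{\omegab}{\bm{\omega}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{Thm}{Theorem}

\title{Identifiability of Bivariate Causal Models for Categorical Data via Monotonicity in One Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{ni2022colp} introduced a causal model for two categorical variables, based on classification with optimal label permutation (COLP), whose direction is identifiable for almost all parameter values. The existing argument relies on the theory of real analytic functions. We give a short elementary proof. The anti-causal model forces two quantities to be equal, and increasing a single regression coefficient of the causal model moves them in opposite directions. Equality therefore holds for at most one value of that coefficient, and Fubini's theorem finishes the proof. The argument applies to every continuous, strictly increasing link function, and it also yields consistency of causal discovery by maximum likelihood.
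\end{abstract}

\section{Introduction}\label{sec:intro}

The joint distribution of two categorical variables $X$ and $Y$ factorizes in both directions, so observational data can distinguish $X\to Y$ from $Y\to X$ only if the causal mechanism is restricted. Restrictions that have been used for this purpose include discrete additive noise \citep{peters2010}, hidden compact representations \citep{cai2018}, exogenous variables of low entropy \citep{compton2020}, and uniform channels \citep{figueiredo2023}; see \citet{ni2026review} for a review of the field. \citet{ni2022ordinal} take the mechanism to be an ordinal regression. \citet{ni2022colp} extends this idea to unordered categories by treating the order as an unknown parameter, which gives classification with optimal label permutation (COLP). The main theorem of that paper states that if the link function is real analytic with a nowhere vanishing derivative, then almost no COLP-based causal model can be reversed.

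The only proof of this theorem that we know of is the original one, which follows \citet{ni2022ordinal}. It solves for the parameters of the anti-causal model, derives a constraint on the parameters of the causal model, shows that the constraint is analytic using results on inverses and compositions \citep{krantz2002}, and appeals to the theorem that the zero set of an analytic function is null \citep{mityagin2015}. That theorem requires the function not to vanish identically, a point which is not verified in the original argument. Related work treats an ordinal variable paired with an exponential-family variable, using analyticity \citep{mishra2026epi} or the curvature of log-odds ratios \citep{mishra2026mixed}. These results concern a different pair of models, with a logistic link and a predictor that is linear in the cause, and do not cover COLP.

In this paper, we prove the theorem by monotonicity. We keep one instance of the constraint of \citet{ni2022ordinal} and \citet{ni2022colp}, which we rederive in one line, and, like the latter, we treat the finitely many permutations one at a time. The new observation is that if the constraint is written for the lowest and the highest category of the effect, then it is \emph{strictly monotone} in one regression coefficient. This replaces all of the analytic function theory, and leaves no separate nonvanishing condition to check. The only result that the proof quotes is Fubini's theorem, and the link function need not even be differentiable.

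\section{Proposed Approach}

Sections \ref{sec:colp} and \ref{sec:cm} recall the models of \citet{ni2022colp}. Section \ref{sec:id} explains the idea of the proof and states the results.

\subsection{Classification with Optimal Label Permutation}\label{sec:colp}

Let $X\in\{1,\dots,S\}$ and $Y\in\{1,\dots,L\}$. A link function is a cumulative distribution function $F$ on $\mathbb{R}$, extended by $F(-\infty)=0$ and $F(\infty)=1$. COLP ranks the categories of $Y$ by a permutation $\sigma$ of $\{1,\dots,L\}$ and models the rank $\sigma(Y)$ by an ordinal regression \citep{mccullagh1980},
\begin{align*}
P(\sigma(Y)\leq k\mid X=s)=F(\gamma_k-\beta_s),\qquad k=0,\dots,L.
\end{align*}
Here $\betab=(\beta_1,\dots,\beta_S)\in\mathbb{R}^S$ are the regression coefficients, and the thresholds satisfy
\begin{align*}
-\infty=\gamma_0<\gamma_1<\dots<\gamma_{L-1}<\gamma_L=\infty,\qquad \gamma_1=0.
\end{align*}
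We write $\gammab=(\gamma_2,\dots,\gamma_{L-1})$ for the free thresholds.

\subsection{COLP-Based Causal Models}\label{sec:cm}

We represent a joint distribution by its table $p=(p_{s\ell})$, where $p_{s\ell}=P(X=s,Y=\ell)$. In the absence of unmeasured confounders, the causal model $M_0:X\to Y$ and the anti-causal model $M_1:Y\to X$ have the tables
\begin{align}
M_0:\quad p_{s\ell}&=\omega_s\left[F(\gamma_{\sigma(\ell)}-\beta_s)-F(\gamma_{\sigma(\ell)-1}-\beta_s)\right],\label{eq:m0}\\
M_1:\quad p_{s\ell}&=\rho_\ell\left[F(\eta_{\pi(s)}-\alpha_\ell)-F(\eta_{\pi(s)-1}-\alpha_\ell)\right].\label{eq:m1}
\end{align}
The probability vectors $\omegab$ and $\rhob$ are the marginal distributions of the respective causes. In $M_1$, the coefficients are $\alphab\in\mathbb{R}^L$, the thresholds $\etab$ satisfy $-\infty=\eta_0<\eta_1<\dots<\eta_S=\infty$ with $\eta_1=0$, and $\pi$ is a permutation of $\{1,\dots,S\}$. We write $M_0\equiv M_1$ if the two tables coincide.

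``Almost all $(\omegab,\betab,\gammab,\sigma)$'' refers to Lebesgue measure on the $2S+L-3$ free coordinates of $(\omegab,\betab,\gammab)$ times counting measure on $\sigma$. \citet{ni2022colp} keeps only one of each ordering and its reverse. We allow all permutations in both models, which can only strengthen the conclusion.

\subsection{Identifiability}\label{sec:id}

We begin with the intuition. Order the categories of $X$ by $\pi$, and measure the \emph{width} of the second category, given $Y=\ell$, on the scale of the link function:
\begin{align}\label{eq:width}
W_\ell=F^{-1}\big\{P(\pi(X)\leq 2\mid Y=\ell)\big\}-F^{-1}\big\{P(\pi(X)\leq 1\mid Y=\ell)\big\}.
\end{align}
Under $M_1$, changing $\ell$ shifts all thresholds by the same amount, so every column of the table has the same width. Under $M_0$, the second category of $X$ has a coefficient of its own, which affects only its own row. Raising this coefficient takes mass away from the lowest category of $Y$ and adds mass to the highest. Hence the width shrinks in one column and grows in another, and the two widths can agree only once.

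\begin{Thm}\label{thm:id}
Let $S\geq 3$ and $L\geq 2$, and let the link function $F$ be continuous and strictly increasing. Then for almost all $(\omegab,\betab,\gammab,\sigma)$, no choice of $(\rhob,\alphab,\etab,\pi)$ gives $M_0\equiv M_1$. Moreover, for every fixed $(\omegab,\gammab,\sigma)$ with all $\omega_s>0$, the same conclusion holds for almost all $\betab$.
\end{Thm}

The proofs follow the references. Theorem 1 of \citet{ni2022colp} is the first assertion in the case where $S,L\geq 3$ and $F$ is analytic with $F'$ nowhere zero. Such a link is continuous and strictly increasing, so that theorem is recovered in full. Non-analytic links, such as the Laplace distribution function, are now covered as well. Taking $\sigma$ and $\pi$ to be identities gives the ordinal result of \citet{ni2022ordinal} for a cause with at least three levels.

Theorem 2 of \citet{ni2022colp} deduces that the likelihood asymptotically favors the true direction; its proof compares the two models at fixed parameter values. Because the widths are continuous functions of the table, the comparison extends to the maximized likelihoods.

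\begin{Thm}\label{thm:cons}
Under the assumptions of Theorem \ref{thm:id}, the following holds for almost all $(\omegab,\betab,\gammab,\sigma)$. Let $\Lambda_{0,n}$ and $\Lambda_{1,n}$ be the suprema of the log-likelihoods of $M_0$ and $M_1$ over all their parameters, given the first $n$ of a sequence of independent observations from \eqref{eq:m0}. Then, with probability one,
\begin{align*}
\liminf_{n\to\infty}\frac{\Lambda_{0,n}-\Lambda_{1,n}}{n}>0.
\end{align*}
\end{Thm}

\section{Examples}

Two examples illustrate the argument and the limits of Theorem \ref{thm:id}. Neither is used in the proofs.

\subsection{Scenario 1: An Exceptional Parameter Value}\label{sec:ex1}

Let $S=L=3$ and $F(x)=1/(1+e^{-x})$, and let $\sigma$ and $\pi$ be identities. Then \eqref{eq:width} becomes $e^{W_\ell}=(1+p_{2\ell}/p_{1\ell})(1+p_{2\ell}/p_{3\ell})$. Take $\omegab=(10,9,10)/29$, $\gamma_2=\log 4$, and $\betab=(0,\beta_2,\log 4)$. The first and third rows of $p$ are $(5,3,2)/29$ and $(2,3,5)/29$ for every $\beta_2$. Table \ref{tab:ex} shows $W_1$ falling and $W_3$ rising as $\beta_2$ increases.

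\begin{table}[ht]
\centering
\caption{The widths of the two extreme columns cross at $\beta_2=\log 2$.}
\label{tab:ex}
\medskip
\begin{tabular}{|c|c|c|c|}
\hline
$\beta_2$ & Second row of $p$ & $e^{W_1}$ & $e^{W_3}$\\ \hline\hline
$-\log 2$ & $(6,2,1)/29$ & $44/5$ & $9/5$\\ \hline
$\log 2$ & $(3,3,3)/29$ & $4$ & $4$\\ \hline
$\log 8$ & $(1,2,6)/29$ & $9/5$ & $44/5$\\ \hline
\end{tabular}
\end{table}

At $\beta_2=\log 2$ the table $p$ is symmetric, so $(\rhob,\alphab,\etab)=(\omegab,\betab,\gammab)$ gives $M_0\equiv M_1$. Thus ``almost all'' cannot be replaced by ``all'', even if $X$ and $Y$ are required to be dependent and the coefficients to be distinct.

\subsection{Scenario 2: A Binary Cause}

Let $S=2$. Every table with positive entries has the form \eqref{eq:m1}: take $\pi$ to be the identity, $\rho_\ell=P(Y=\ell)$, and $\alpha_\ell=-F^{-1}\{P(X=1\mid Y=\ell)\}$. Hence the assumption $S\geq 3$ is necessary, however many levels the effect has.

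\section{Conclusion}

The identifiability of COLP-based causal models follows from the monotonicity of one function of one coefficient. The argument leaves some questions open. First, it uses only a necessary condition for $M_0\equiv M_1$, so it does not describe the exceptional set exactly. Second, it needs each category of the cause to have a freely varying coefficient, and does not apply as it stands to submodels that tie the coefficients together. Third, like the original theorem, it is limited to two variables without unmeasured confounders.

\section*{Proof of Theorem \ref{thm:id}}

The vectors $\omegab$ with a zero entry form a null set, so assume that all $\omega_s>0$. The table $p$ in \eqref{eq:m0} then has positive entries. A finite union of null sets is null, so we may also fix $\sigma$ and $\pi$. Put $m=\pi^{-1}(2)$, $a=\sigma^{-1}(1)$, and $b=\sigma^{-1}(L)$.

Split column $\ell$ of $p$ into the three masses
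\begin{align*}
u_\ell=p_{\pi^{-1}(1),\ell},\qquad v_\ell=p_{m\ell},\qquad w_\ell=\sum_{s:\,\pi(s)\geq 3}p_{s\ell},
\end{align*}
which are positive because $S\geq 3$. The width \eqref{eq:width} is
\begin{align}\label{eq:uvw}
W_\ell=F^{-1}\left(1-\frac{w_\ell}{u_\ell+v_\ell+w_\ell}\right)-F^{-1}\left(\frac{u_\ell}{u_\ell+v_\ell+w_\ell}\right),
\end{align}
where $F^{-1}:(0,1)\to\mathbb{R}$ is continuous and strictly increasing. Let $D=W_b-W_a$.

\paragraph{If $M_0\equiv M_1$, then $D=0$.}
Under \eqref{eq:m1} we have $P(\pi(X)\leq j\mid Y=\ell)=F(\eta_j-\alpha_\ell)$. So $W_\ell=(\eta_2-\alpha_\ell)-(\eta_1-\alpha_\ell)=\eta_2-\eta_1$ for every $\ell$.

\paragraph{$D$ is strictly increasing in $\beta_m$.}
Increase $\beta_m$ and hold the other parameters fixed. By \eqref{eq:m0}, only row $m$ of $p$ changes, so every $u_\ell$ and $w_\ell$ stays the same, while
\begin{align*}
v_a&=\omega_mF(\gamma_1-\beta_m) &&\text{strictly decreases,}\\
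v_b&=\omega_m\left[1-F(\gamma_{L-1}-\beta_m)\right] &&\text{strictly increases.}
\end{align*}
Both fractions in \eqref{eq:uvw} are strictly decreasing in $v_\ell$, so $W_\ell$ is strictly increasing in $v_\ell$. Hence $W_a$ strictly decreases and $W_b$ strictly increases.

\paragraph{The set $\{D=0\}$ is null.}
Since $D$ is continuous in $(\omegab,\betab,\gammab)$, this set is measurable. It meets every line parallel to the $\beta_m$-axis in at most one point, so it is null by Fubini's theorem. The same reasoning applies in $\betab$ alone when $\omegab$ and $\gammab$ are fixed. This proves both assertions. \hfill$\square$

\section*{Proof of Theorem \ref{thm:cons}}

Fix $\sigma$. For each $\pi$, formula \eqref{eq:uvw} defines $D_\pi=W_b-W_a$ as a continuous function on the set of all probability tables with positive entries. The preceding proof shows that $D_\pi$ vanishes on every such table of the form \eqref{eq:m1} with permutation $\pi$. It also shows that, for almost all $(\omegab,\betab,\gammab)$, the true table $p$ has positive entries and $D_\pi(p)\neq 0$ for all $\pi$. These two properties persist in a neighborhood of $p$. Hence there is an $\varepsilon>0$ such that $\|p-q\|_1\geq\varepsilon$ for every $q$ in the set $\mathcal{Q}$ of tables of the form \eqref{eq:m1}, where $\|\cdot\|_1$ is the sum of the absolute values of the entries.

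Let $\widehat p$ be the empirical table of the first $n$ observations, and let $\KL(\widehat p\,\|\,q)=\sum_{s,\ell}\widehat p_{s\ell}\log(\widehat p_{s\ell}/q_{s\ell})$. The log-likelihood of a table $q$ is $-n\,\KL(\widehat p\,\|\,q)$ plus a term that does not depend on $q$. Pinsker's inequality \citep[Lemma 11.6.1]{cover2006} states that $\KL(r\,\|\,q)\geq\frac12\|r-q\|_1^2$ for any probability tables $r$ and $q$, with natural logarithms. Since $p$ belongs to $M_0$, whenever $\|\widehat p-p\|_1<\varepsilon$ we have
\begin{align*}
\frac{\Lambda_{0,n}-\Lambda_{1,n}}{n}
\geq\inf_{q\in\mathcal{Q}}\KL(\widehat p\,\|\,q)-\KL(\widehat p\,\|\,p)
\geq\frac12\left(\varepsilon-\|\widehat p-p\|_1\right)^2-\KL(\widehat p\,\|\,p).
\end{align*}
By the strong law of large numbers, $\widehat p\to p$ with probability one. Because $p$ has positive entries, the right-hand side then tends to $\varepsilon^2/2>0$. \hfill$\square$

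\end{document}
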